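# Sorting the Subsamples: A Short Proof of the Regret Bound for Maximum Average Randomly Sampled

Claude

*Autonomous unpublished manuscript*

## Abstract

MARS (Maximum Average Randomly Sampled) is a bandit algorithm of Moravej Khorasani and Weyer which scores each arm by the largest average among random subsamples of its rewards. For symmetric rewards it has logarithmic regret, although it uses no scale parameter. The known proof goes through an exact theory of typical values, which rests on an imported lemma about random binary matrices. We give a self-contained proof of about one page. It sorts a finite list, applies Markov's inequality once, and adds up the resulting probabilities. The argument recovers the full theorem, lowers its leading constant from 3 to 2, dispenses with continuity, and requires symmetry only of one optimal arm.

## 1 Introduction

In a stochastic bandit problem an agent faces $K\ge 2$ arms with unknown means $\mu_1,\dots,\mu_K$. We label the arms so that $\mu_1$ is largest and write $\Delta_i=\mu_1-\mu_i$. In round $t$ the agent pulls an arm $A_t$ and receives a reward $X_t$, whose conditional mean given the past and $A_t$ is $\mu_{A_t}$. If $T_i(t)$ counts the pulls of arm $i$ in the first $t$ rounds, the regret at horizon $n$ is therefore

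$$
R_n=n\mu_1-\mathbb E\Big[\sum_{t=1}^n X_t\Big]=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E[T_i(n)]. \tag{1}
$$

Upper Confidence Bound (UCB) methods pull the arm with the highest optimistic estimate of its mean [1, 8]. For example, $\psi$-UCB [2] builds this estimate from convex functions $\psi_i$ such that every reward $X$ of arm $i$ satisfies

$$
\log \mathbb E\,e^{\lambda(X-\mu_i)}\le\psi_i(\lambda),\qquad \lambda\in\mathbb R. \tag{2}
$$

MARS, due to Moravej Khorasani and Weyer [9], does not need to know these functions. Put

$$
\psi_i^*(\varepsilon)=\sup_{\lambda\in\mathbb R}\big(\lambda\varepsilon-\psi_i(\lambda)\big),\qquad
x_i=-\log\Big(\frac12+\frac12e^{-\psi_i^*(\Delta_i)}\Big).
$$

The main result of [9], their Theorem 3, assumes that all rewards are independent, continuously distributed, symmetric about their means, and subject to (2). It states that MARS with confidence parameter $\delta=1/n^2$ achieves

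$$
R_n\le\sum_{i:\Delta_i>0}\Big(3+\frac{3\log n}{x_i}\Big)\Delta_i. \tag{3}
$$

As is implicit in (3), we take $x_i>0$ for every suboptimal arm. Our purpose is to prove (3) more simply.

### 1.1 Related Works

Hartigan [7] showed that suitable subsample averages of symmetric observations are *typical values*: they cut the line into intervals that are equally likely to contain the centre of symmetry. Related constructions give exact confidence regions in system identification [3, 5]. The proof in [9] quotes a lemma on random binary matrices from that literature. It derives the typical value property, deduces exact coverage, and then follows the good-event analysis of [8, Theorem 7.1].

Tamás, Szentpéteri and Csáji [11] view the MARS confidence bound as the one-block case of a resampled median-of-means bound, which they analyse through a rank test with random tie-breaking. Cassel, Levy and Mansour [4] use disjoint batches in place of random subsamples and allow discontinuous rewards. Both papers obtain regret bounds of order $\log^2 n$ for their own algorithms. We know of no proof of (3) besides the one in [9].

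The tools used here are classical. Our sorting step is a one-sided form of Hartigan's sign-change argument for the family of all subsets. Averaging a binomial probability over a uniform rank goes back to Dwass [6], and Phipson and Smyth [10, Section 6] compare that average with an integral. The union bound over rounds and sample sizes appears in [1]. Splitting the pulls into two sums of indicators follows [8, Chapter 8].

### 1.2 Contributions

The proof is short for three reasons.

1. **Exact coverage is unnecessary.** There are fewer than $n^2/2$ pairs consisting of a round and a positive sample size available in that round. A failure probability of $2/n^2$ is therefore enough, and it follows from sorting the subsets of the sample.
2. **The size of a subsample is irrelevant.** An average of rewards $X$ reaches $\mu_1$ exactly when the sum of the differences $X-\mu_1$ is nonnegative. This sum has independent terms, so the exponent $x_i$ comes from a single product.
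3. **No sample-size threshold has to be chosen.** The resulting tail bound holds at every sample size, including the initial phase of MARS, and can simply be summed.

None of the cited results is used in the proofs.

### 1.3 Notation

We write $[s]=\{1,\dots,s\}$, $\mathbb I\{\cdot\}$ for an indicator, and $S\triangle B$ for the symmetric difference of two sets. The reward from the $r$th pull of arm $i$ is $X_{i,r}$, and its mean is $\mu_i$. Throughout, the variables $X_{i,r}$ are independent of one another and of the algorithm's randomization. They need not be identically distributed.

Section 2 recalls the confidence bound and states two estimates for it. Section 3 gives the regret bound, Section 4 compares the two proofs, and Section 5 concludes. Complete proofs are in the supplement.

## 2 The Randomized Upper Confidence Bound

Let $M=1/\delta\ge2$ be an integer. Each arm maintains $m$ subsamples. Both $m=M-1$ and $m=M$ occur in [9], and we allow either.

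Let $h_{i,j,r}$ be independent fair bits. After $s$ pulls, the $j$th subsample of arm $i$ is the uniformly random set $\{r\in[s]:h_{i,j,r}=1\}$, and $\hat\mu_i^j(s)$ is the average of $X_{i,r}$ over this set. An empty subsample may be given any value in $[-\infty,\infty]$; the value $-\infty$ amounts to skipping it.

Let $V_{i,t}$ be further independent variables, uniform on $[0,1]$. The index of arm $i$ in round $t$, based on $s$ rewards, is $\mathrm{UCB}_i(0,t)=\infty$ and, for $s\ge1$,

$$
\mathrm{UCB}_i(s,t)=
\begin{cases}
\infty & \text{if } 2^s<M \text{ and } V_{i,t}>2^s/M,\\[2pt]
\max_{r\in[s]}X_{i,r} & \text{if } 2^s<M \text{ and } V_{i,t}\le 2^s/M,\\[2pt]
\max_{j\in[m]}\hat\mu_i^j(s) & \text{if } 2^s\ge M.
\end{cases} \tag{4}
$$

The first two cases follow Table 1 of [9], which is the rule analysed there. (Lines 9–12 of its pseudocode interchange the two outcomes.) The subsamples above are drawn independently, as in that pseudocode. Section 2 of [9] discards repeated subsamples, and Section S5 shows that our results also hold for that version.

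The first estimate says that the optimal arm is rarely underrated.

**Theorem 1.** *If the rewards of arm 1 are symmetric about $\mu_1$, then for all $s,t\ge1$,*

$$
\Pr\{\mathrm{UCB}_1(s,t)<\mu_1\}\le 2/M.
$$

*Proof.* Given in Section S1. □

The second says that a suboptimal arm soon stops looking optimal.

**Theorem 2.** *If arm $i$ is suboptimal and satisfies (2), then for all $s\ge0$,*

$$
\Pr\Big\{\max_{t\in[n]}\mathrm{UCB}_i(s,t)\ge\mu_1\Big\}\le\min\{1,\,Me^{-sx_i}\}.
$$

*Proof.* Given in Section S2. □

**Example 1.** Let $s=2$, and let the centred rewards of arm 1 be $(1,2)$, $(-1,2)$, $(1,-2)$ or $(-1,-2)$ with equal probability. The number of subsets that are empty or have a negative sum is then $1$, $2$, $3$ or $4$, respectively. This staircase is the mechanism behind Theorem 1.

If $M=4$, $m=3$ and empty subsamples are skipped, the failure probability is $\frac14\sum_{k=1}^4(k/4)^3=25/64$. Under this convention, $2/M$ thus cannot be replaced by $1/M$.

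## 3 Algorithm and Regret Bound

**Algorithm 1** (MARS [9]). In each round $t=1,\dots,n$:

1. Compute $\mathrm{UCB}_i(T_i(t-1),t)$ for every arm $i$.
2. Pull an arm $A_t$ with the largest index, breaking ties at random.
3. Add the new reward to each subsample of that arm independently with probability $1/2$.

**Theorem 3.** *Let $n\ge2$ and $\delta=1/n^2$. Suppose that*

- *the rewards of arm 1 are symmetric about $\mu_1$;*
- *the rewards of every suboptimal arm satisfy (2).*

*Then the regret of MARS satisfies*

$$
R_n\le\sum_{i:\Delta_i>0}\Big(2+\frac{2\log n+1}{x_i}\Big)\Delta_i. \tag{5}
$$

*Proof.* Given in Section S3. □

These hypotheses are weaker than those of [9], so the next statement contains the main theorem of that paper.

**Corollary 1.** *Under the two hypotheses on the rewards in Theorem 3, MARS with $\delta=1/n^2$ satisfies (3) for every $n\ge1$.*

*Proof.* Given in Section S4. □

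## 4 Comparison with the Earlier Proof

| Step | Proof in [9] | Present proof |
|---|---|---|
| Optimal arm | Imported matrix lemma, typical value theorem, two propositions, exact coverage theorem | Sort the subsets |
| Suboptimal arm | Chernoff bound for each subsample size, conditioning on that size, binomial summation | One use of Markov's inequality |
| Number of pulls | Good event, argument by contradiction, choice of a threshold, check that it lies beyond the initial phase | Sum the two estimates |

The earlier route also establishes an exact confidence level. That statement is of interest in itself, but the regret bound does not need it and we do not reprove it.

## 5 Conclusion

The regret bound for MARS follows from two elementary estimates. Symmetry enters only through the optimal arm, and the moment condition only through the other arms. Asking for a failure probability of at most $2\delta$, rather than exactly $\delta$, lets a single count handle ties, repeated subsamples and empty subsamples. Summing the tail bound directly then improves the leading constant.

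## Supplement

### S1 Proof of Theorem 1

Put $N=2^s$. If $N<M$, the event requires $V_{1,t}\le N/M$ and all $s$ rewards to lie below $\mu_1$. Its probability is at most $(N/M)2^{-s}=1/M$.

Let $N\ge M$. By independence and symmetry, we may generate the centred rewards $(X_{1,r}-\mu_1)_{r\in[s]}$ by drawing a vector $\eta$ with their law and reversing its signs on an independent, uniformly random set $B\subseteq[s]$. With $w(A)=\sum_{r\in A}\eta_r$, every $S\subseteq[s]$ satisfies

$$
\sum_{r\in S}(X_{1,r}-\mu_1)=w(S\setminus B)-w(S\cap B)=w(S\triangle B)-w(B). \tag{6}
$$

Condition on $\eta$ and list the $N$ subsets of $[s]$ in nondecreasing order of $w$, breaking ties by a fixed rule. The position $k$ of $B$ in this list is uniform on $[N]$.

Call $S$ *low* if it is empty or its average reward is below $\mu_1$. If $S$ is low, then by (6) the set $S\triangle B$ is among the first $k$ in the list. Since $S\mapsto S\triangle B$ is injective, at most $k$ sets are low.

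The index falls below $\mu_1$ only if all $m$ subsamples are low. Given $\eta$ and $B$, this has probability at most $(k/N)^m$. Hence

$$
\Pr\{\mathrm{UCB}_1(s,t)<\mu_1\}
\le\frac1N\sum_{k=1}^N\Big(\frac kN\Big)^m
\le\frac1N+\int_0^1z^m\,dz
=\frac1N+\frac1{m+1}\le\frac2M. \qquad\square
$$

### S2 Proof of Theorem 2

Since $e^{-x_i}\ge1/2$, the claimed bound equals 1 when $2^s<M$. Let $2^s\ge M$. The event then implies that, for some $j\in[m]$,

$$
Z_j:=\sum_{r=1}^s h_{i,j,r}(X_{i,r}-\mu_1)\ge0.
$$

This includes the case of an empty subsample, for which $Z_j=0$. The terms of $Z_j$ are independent, so for $\lambda\ge0$ Markov's inequality and (2) give

$$
\Pr\{Z_j\ge0\}\le\mathbb E\,e^{\lambda Z_j}
=\prod_{r=1}^s\Big(\frac12+\frac12\,\mathbb E\,e^{\lambda(X_{i,r}-\mu_1)}\Big)
\le\Big(\frac12+\frac12\,e^{\psi_i(\lambda)-\lambda\Delta_i}\Big)^s.
$$

For $\lambda<0$ the last expression is at least 1, because $\psi_i\ge0$ by Jensen's inequality. Taking the infimum over all real $\lambda$ gives $\Pr\{Z_j\ge0\}\le e^{-sx_i}$. Now sum over the $m\le M$ subsamples. □

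### S3 Proof of Theorem 3

If a suboptimal arm $i$ is pulled in round $t$, then either the index of arm 1 is below $\mu_1$, or the index of arm $i$ is at least $\mu_1$. The first case requires $1\le T_1(t-1)<t$. In the second case, different pulls of arm $i$ occur at different values of $T_i(t-1)$. Therefore

$$
T_i(n)\le\sum_{1\le s<t\le n}\mathbb I\{\mathrm{UCB}_1(s,t)<\mu_1\}
+\sum_{s=0}^{n-1}\mathbb I\Big\{\max_{t\in[n]}\mathrm{UCB}_i(s,t)\ge\mu_1\Big\}.
$$

Take expectations and apply Theorems 1 and 2 with $M=n^2$. The bound in Theorem 2 is nonincreasing in $s$, so its sum is at most its first term plus its integral:

$$
\mathbb E[T_i(n)]\le\binom n2\frac2{n^2}+1+\int_0^\infty\min\{1,n^2e^{-sx_i}\}\,ds
\le2+\frac{2\log n+1}{x_i}.
$$

Substituting into (1) gives (5). □

### S4 Proof of Corollary 1

For $n\ge3$ we have $1\le\log n$, so (5) implies (3). For $n\le2$, (3) follows from (1) and $T_i(n)\le2$. □

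### S5 Discarding Repeated Subsamples

Suppose that, for each arm and each $s$ with $2^s\ge M$, the subsamples are drawn uniformly without replacement and kept until the next pull of that arm. When $m=M-1$, the empty set may also be excluded. Only two steps depend on the sampling rule.

In Section S1, as long as every draw so far is low, every set removed from the pool is low, including the empty set. The next draw is then low with conditional probability at most $k/N$, so the bound $(k/N)^m$ remains valid.

In Section S2, each subsample is either uniform or uniform conditioned on being nonempty. An empty subsample always gives $Z_j\ge0$, so this conditioning cannot increase $\Pr\{Z_j\ge0\}$.

Theorems 1–3 and Corollary 1 therefore hold unchanged.
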